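\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bussproofs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IEL}{\mathsf{IEL}^{-}}
\newcommand{\NL}{\mathsf{NL}_{\Sigma}}
\newcommand{\iSL}{\mathsf{iSL}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\IN}{\;\mathsf{in}\;}
\newcommand{\inj}{\mathsf{in}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cred}{\mathrm{cr}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\later}{{\blacktriangleright}}
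\newcommand{\den}[1]{\llbracket #1\rrbracket}

\title{An analytic calculus for self-referential intuitionistic belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perini Brogi's natural deduction system $\IEL$ for intuitionistic belief is strongly normalizing for detour, permutation and $\bot$-conversions, and its normal deductions have the subformula property. We extend this theorem to calculi with a L\"ob rule and self-referential formulas, and determine exactly for which of them it holds. Redexes may be contracted in any position. Each contractum is then \emph{trimmed}: repeated modal inferences inside a L\"ob inference are eventually replaced by its diagonal hypothesis. On $\IEL$ this is the original reduction. We prove that a calculus is strongly normalizing if and only if every negative cycle of its formulas passes through a boxed formula whose only introduction rule is the L\"ob rule. Normal deductions always have the subformula property. When all cycles pass through $\Box$, reduction can be made to preserve the meaning of a deduction in the topos of trees up to any prescribed stage. This is optimal: some deduction has the same meaning as no analytic one. The method also gives strong normalization for second-order $\IEL$, without L\"ob rule or self-reference.
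\end{abstract}

\section*{Introduction}

Under the Brouwer-Heyting-Kolmogorov interpretation, asserting a statement requires a proof of it. Artemov and Protopopescu \cite{artemov} add that believing it requires only a verification. Since proofs are verifications, their logic of belief contains the scheme $A\rightarrow\Box A$ along with the scheme $\mathsf K$.

Perini Brogi \cite{chl} presented this logic as a natural deduction system $\IEL$ with one modal rule. The main theorem of \cite{source} is that $\IEL$ is strongly normalizing for the union of detour, permutation and $\bot$-conversions, and that normal deductions have the subformula property. Later work treats intuitionistic knowledge \cite{thesis,ceur}, and the strong L\"ob logic $\iSL$ \cite{thesis}, which adds the scheme
$$(\Box A\rightarrow A)\rightarrow A.$$

A statement about belief can also refer to itself. The statement ``this is not believed'' is a solution of
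$$G=\Box G\rightarrow\bot .$$
Formulas of this kind are the guarded recursive types of programming theory \cite{nakano}. Once $G$ is admitted, the conversions of $\IEL$ no longer terminate. Termination can be restored by stopping reduction at a fixed modal depth \cite{abel}, but this leaves the deeper detours in place.

In this paper we obtain \textbf{strong normalization} and \textbf{analyticity} together in the presence of \textbf{self-reference}. We study a family of calculi $\NL$. Each has a L\"ob rule, and the parameter $\Sigma$ says which self-referential formulas are present and which of them may be introduced by the original modal rule. A reduction step contracts an arbitrary redex and then \emph{trims} the contractum, using the hypothesis discharged by the L\"ob rule to cut off repetitions. Trimming does nothing to deductions without that rule, so the theorem of \cite{source} is a special case of ours.

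Our results are the following.
\begin{itemize}
\item $\NL$ is strongly normalizing \emph{if and only if} every negative cycle of formulas passes through a boxed formula reserved for the L\"ob rule (Theorem~\ref{main}). We then call $\Sigma$ \emph{safe}.
\item Normal deductions have the subformula property (Theorem~\ref{subformula}). For safe $\Sigma$ this gives decidability, conservativity over $\iSL$, consistency, the disjunction property and the reflection rule.
\item If all cycles pass through $\Box$, trimming can be delayed so that reduction preserves the interpretation in the topos of trees up to any given stage (Theorem~\ref{approx}).
\item No way of making deductions analytic preserves that interpretation at all stages, even for finite formulas (Theorem~\ref{noexact}).
\item Second-order $\IEL$, without L\"ob rule or self-reference, is strongly normalizing (Proposition~\ref{second}).
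\end{itemize}

Section~\ref{sec1} introduces the calculi and their proof-terms. Section~\ref{sec2} defines reduction and proves the normalization criterion, without using any earlier normalization theorem. Section~\ref{sec3} deals with analyticity, its consequences, and semantics. We end with a comparison with related work.

\section{System $\NL$}\label{sec1}

\subsection{Self-referential formulas}

A \emph{formula} is a finite or infinite tree, built from atoms and $\bot$ by $\rightarrow,\wedge,\vee,\Box$, which has only finitely many distinct subtrees. These subtrees are its \emph{subformulas}. Equal trees are the same formula, so the equation for $G$ above is a literal identity.

Draw an edge from each formula to each of its immediate subformulas. The edge from an implication to its antecedent is \emph{negative}, and all other edges are \emph{positive}. Thus $A\rightarrow A$ has two edges to $A$, one of each sign. A \emph{cycle} is a non-empty closed path, with repetitions allowed. It is \emph{negative} if it traverses negative edges an odd number of times. A formula is \emph{guarded} if every cycle among its subformulas passes through a boxed formula.

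\begin{definition}
A \emph{signature} is a pair $\Sigma=(\mathcal F,\mathcal B)$, where
\begin{itemize}
\item $\mathcal F$ is a set of formulas which contains the finite ones and is closed under subformulas and under $\rightarrow,\wedge,\vee,\Box$;
\item $\mathcal B\subseteq\mathcal F$ is a set of boxed formulas which contains all finite boxed formulas.
\end{itemize}
It is \emph{safe} if every negative cycle in $\mathcal F$ passes through a boxed formula outside $\mathcal B$.
\end{definition}

The signature $\Sigma_0$ of finite formulas has no cycles, so it is safe. So is the signature in which $\mathcal F$ consists of all guarded formulas and $\mathcal B$ of the finite boxed ones, because every formula on a cycle is infinite. A safe signature may also contain unguarded formulas, such as $Y=(Y\rightarrow p)\rightarrow p$. It cannot contain $R=R\rightarrow\bot$, and it can contain $G$ only if $\Box G\notin\mathcal B$.

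\subsection{Rules}

\begin{definition}
The calculus $\NL$ has the formulas of $\mathcal F$, the rules of $\mathsf{NJ}$ for $\rightarrow,\wedge,\vee,\bot$, and the following rules, for every $l\geq 0$:
\begin{prooftree}
\AxiomC{$\Box A_1\ \cdots\ \Box A_l$}
\AxiomC{$[A_1,\dots,A_l],\Delta$}\noLine\UnaryInfC{$\vdots$}\noLine\UnaryInfC{$B$}
\RightLabel{\ $\Box$-intro, provided $\Box B\in\mathcal B$}
\BinaryInfC{$\Box B$}
\end{prooftree}
\begin{prooftree}
\AxiomC{$\Box A_1\ \cdots\ \Box A_l$}
\AxiomC{$[A_1,\dots,A_l,\Box B],\Delta$}\noLine\UnaryInfC{$\vdots$}\noLine\UnaryInfC{$B$}
\RightLabel{\ L\"ob}
\BinaryInfC{$\Box B$}
\end{prooftree}
The hypotheses $\Delta$ are arbitrary and remain open. The discharged $\Box B$ is the \emph{diagonal hypothesis}.
\end{definition}

The system $\IEL$ is $\mathsf{NL}_{\Sigma_0}$ without the L\"ob rule. Discharge may be vacuous, so $\mathcal B$ has no effect on derivability. It matters for reduction.

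\subsection{Modal $\lambda$-calculus}

We identify deductions with typed terms, in the notation of \cite{source}:
\begin{align*}
t::={}&x\mid\lambda x.t\mid ts\mid\langle t,s\rangle\mid\pi_i t\mid\inj_i t\mid\sC_{x_1,x_2}(t,t_1,t_2)\mid\sE(t)\\
&\mid\sB^n_{\vec x}(\vec t\,)\IN s\mid\sL^n_{\vec x;z}(\vec t\,)\IN s .
\end{align*}
Here $\sC$ is $\vee$-elimination, binding $x_i$ in $t_i$, and $\sE$ is $\bot$-elimination. The last two terms stand for $\Box$-intro and the L\"ob rule, and we call them \emph{boxes}. A box has \emph{premises} $t_i:\Box A_i$, a \emph{body} $s:B$ and the \emph{conclusion} $\Box B$. The variables $x_i:A_i$, and the diagonal variable $z:\Box B$ of an $\sL$-box, are bound in the body only. Bound variables are renamed whenever needed to avoid capture.

The natural number $n$ is the \emph{credit} of the box. Credits play no part in typing and may be chosen freely, for instance all equal to $0$. We omit them when they are irrelevant. The \emph{depth} of a subterm occurrence is the number of bodies of $\sL$-boxes in which it lies.

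\begin{proposition}\label{isl}
$\mathsf{NL}_{\Sigma_0}$ has the same derivable sequents as $\iSL$, that is, as $\IEL$ with the axiom scheme $(\Box A\rightarrow A)\rightarrow A$.
\end{proposition}
\begin{proof}
The term $\lambda f.f(\sL_{;z}()\IN fz)$ proves the axiom. Conversely, given $\varphi:(\Box B\rightarrow B)\rightarrow B$, we can replace $\sL_{\vec x;z}(\vec t\,)\IN s$ by $\sB_{\vec x}(\vec t\,)\IN\varphi(\lambda z.s)$.
\end{proof}

\section{Normalization for $\NL$-deductions}\label{sec2}

The conversion for the L\"ob rule will be arranged so that the body of an $\sL$-box can only move into the body of another $\sL$-box. We can then bound the number of steps at depth $0$ while ignoring such bodies. Trimming provides an induction which takes care of the remaining steps.

\subsection{Conversions and trimming}

We write $\sM$ for either $\sB$ or $\sL$, leaving any diagonal variable implicit. A \emph{frame} is one of
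$$\mathcal E::=[\,]s\mid\pi_i[\,]\mid\sC_{x_1,x_2}([\,],t_1,t_2)\mid\sE([\,])\mid\sM^n_{\vec x,x,\vec x'}(\vec t,[\,],\vec t'\,)\IN s .$$

\begin{definition}[Conversions]\label{conv}\mbox{}
\begin{enumerate}
\item $(\lambda x.t)s\mapsto t[x:=s]$
\item $\pi_i\langle t_1,t_2\rangle\mapsto t_i$
\item $\sC_{x_1,x_2}(\inj_i t,t_1,t_2)\mapsto t_i[x_i:=t]$
\item $\sM^n_{\vec x,x,\vec x'}(\vec t,(\sB^m_{\vec y}(\vec u)\IN s),\vec t'\,)\IN r\ \mapsto\ \sM^n_{\vec x,\vec y,\vec x'}(\vec t,\vec u,\vec t'\,)\IN r[x:=s]$
\item $\sB^n_x(t)\IN x\mapsto t$
\item $\mathcal E[\sC_{x_1,x_2}(t,t_1,t_2)]\mapsto\sC_{x_1,x_2}(t,\mathcal E[t_1],\mathcal E[t_2])$
\item $\mathcal E[\sE(t)]\mapsto\sE(t)$
\item $\sM^n_{\vec x,x,\vec x'}(\vec t,(\sL^m_{\vec y;z}(\vec u)\IN s),\vec t'\,)\IN r\ \mapsto\ \sL^n_{\vec x,\vec y,\vec x';w}(\vec t,\vec u,\vec t'\,)\IN r[x:=s^*]$
\end{enumerate}
In (8), $s^*=s[z:=\sL^m_{;z}()\IN s]$. The variable $w$ is the diagonal variable of the outer box if $\sM=\sL$, and is fresh if $\sM=\sB$.
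\end{definition}

With $\sM=\sB$, items (1)--(5), (6) and (7) are respectively the detour, permutation and $\bot$-conversions of \cite{source}. Item (8) removes a detour through the L\"ob rule. Its result is always an $\sL$-box.

\begin{lemma}\label{residual}
Let $r\mapsto c$. Then $c$ is a deduction of the same sequent as $r$, and contains no new formula. For every box of $c$ there is a box of $r$ with the same conclusion, the same credit, and no greater depth.
\end{lemma}
\begin{proof}
By inspection. Substitution can only increase the depth of the substituted term, and the hole of a frame has depth $0$. In (8), the two new $\sL$-boxes correspond to the outer and the inner box of the redex, and all copies of their bodies lie in the body of the new outer $\sL$-box. Every $\sB$-box of $c$ comes from a $\sB$-box of $r$, so the proviso of $\Box$-intro is respected.
\end{proof}

\begin{definition}[Trimming]
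The term $t^\flat$ is obtained by visiting the boxes of $t$, each after those that contain it. On reaching a box $N$ of credit $m$, take the innermost $\sL$-box of $t$ which has the same conclusion as $N$ and contains $N$ in its body. If there is none, do nothing. Otherwise let $n$ be its current credit and $z$ its diagonal variable.
\begin{itemize}
\item If $n>0$, change the credit of $N$ to $\min(m,n-1)$.
\item If $n=0$, replace the whole subterm $N$ by $z$.
\end{itemize}
\end{definition}

In the last case $z$ is in scope and has the type of $N$, so trimming preserves typing. It changes nothing at depth $0$.

\begin{definition}[Reduction]
We put $K[r]>K[c^\flat]$ whenever $r\mapsto c$ and $K$ is any term context with one hole. The step is \emph{outer} if the hole has depth $0$, and \emph{inner} otherwise. We write $\gg$ for the reflexive transitive closure of $>$. A term is \emph{normal} if it contains no redex.
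\end{definition}

Only the contractum is trimmed, so $>$ is closed under all term contexts. A term without $\sL$-boxes reduces only to such terms, and is never changed by trimming. Hence on $\IEL$ the relation $>$ is exactly the full reduction of \cite{source}.

\begin{remark}
It would not be enough to trim after conversion (8) alone. Take all credits $0$, variables $e:p\rightarrow q$ and $h:\Box q\rightarrow p$, and $z:\Box((\Box p\rightarrow p)\rightarrow p)$. Put
$$H=\lambda v.h(\sB_y(v)\IN ey),\qquad s=\lambda g.(\lambda g'.g(\sB_f(z)\IN fg'))g,$$
and let $F=\sL_{;z}()\IN s$ and $S=s[z:=F]$. Conversions (1), (1), (4) and then (8) give
$$SH\gg(\lambda g'.h(\sB_f(F)\IN e(fg')))H>(\lambda g'.h(\sL_{;w}()\IN e(Sg')))H,$$
with nothing to trim. An untrimmed use of (1) would now reproduce $SH$ as a subterm. Trimming instead turns this copy of $H$ into $\lambda v.hw$.
\end{remark}

We now measure the effect of trimming. For a boxed formula $X$, let $\cred_X(t)$ be $0$ if $t$ has no box with conclusion $X$, and otherwise one more than the largest credit of such a box. An $\sL$-box with conclusion $X$, credit $n$ and body $s$ is \emph{loose} if $\cred_X(s)>n$. Define the natural number
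$$\mu(t)=\sum_X\cred_X(t)+(\text{number of loose $\sL$-boxes in }t).$$

\begin{lemma}\label{mu}
\begin{enumerate}
\item If $t>t'$, then $\mu(t')\leq\mu(t)$.
\item If $s$ is the body of an $\sL$-box of $t$, then $\mu(s)<\mu(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $t=K[r]$ and $t'=K[c^\flat]$. By Lemma~\ref{residual}, $\cred_X(c^\flat)\leq\cred_X(c)\leq\cred_X(r)$ for all $X$. So $\cred_X(t')\leq\cred_X(t)$, and an $\sL$-box of $K$ which is loose in $t'$ was loose in $t$. Within $c^\flat$, each box has smaller credit than the innermost $\sL$-box with the same conclusion in whose body it lies. By transitivity it has smaller credit than every such $\sL$-box. Hence $c^\flat$ has no loose box.

2. No summand is larger for $s$ than for $t$. If the box is loose, $s$ has fewer loose boxes than $t$. If it is not, and has conclusion $X$ and credit $n$, then $\cred_X(s)\leq n<\cred_X(t)$.
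\end{proof}

\subsection{A norm for outer steps}

We interpret terms by monotone functionals that carry a numerical weight, in the tradition of \cite{gandy,devrijer,vandepol}.\footnote{We do not build on the CPS translation of \cite{source}. The argument there needs both sides of a permutation to have the same translation, and checks this for a box with one premise. For $\sB_{x,y}(v,\sC(u,s_1,s_2))\IN s$, with variables $v$ and $u$, the two translations have the different head variables $v$ and $u$. The norm below treats all premises alike.} Formulas may be infinite, so we use an untyped domain and prove afterwards that typed terms have finite weight. This division of labour is as in \cite{berger,coquand}.

Let $\mathbb N_\infty=\{1<2<\dots<\infty\}$. By the inverse limit construction \cite{scott,smyth}, there is a complete lattice $D$ with an order isomorphism
$$D\cong\mathbb N_\infty\times[D\rightarrow D]\times D\times D,$$
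where $[D\rightarrow D]$ consists of the Scott-continuous maps, ordered pointwise. Write $a=(|a|,a^0,a^1,a^2)$, and call $|a|$ the \emph{weight} of $a$. Let $\one$ be the least element of $D$. Thus $|\one|=1$ and $\one^0(b)=\one^1=\one^2=\one$. For $n\in\mathbb N_\infty$ put
$$n\cdot a=(n|a|,a^0,a^1,a^2),\qquad a+b=(|a|+|b|,\ a^0\sqcup b^0,\ a^1\sqcup b^1,\ a^2\sqcup b^2).$$
Write $a\succ b$ if $a\geq b$ and $|a|\geq|b|+1$, where $\infty+1=\infty$. In particular,
\begin{equation}\label{double}\tag{$*$}
m\geq 2m'\text{ and }a\geq a'\quad\text{imply}\quad m\cdot a\succ m'\cdot a'.
\end{equation}

\begin{definition}[Norm]\label{norm}
Let $\rho$ map variables to $D$. Abbreviating $W_\rho(t)$ to $\hat t$, define
\begin{align*}
W_\rho(x)&=\rho(x)\\
W_\rho(\lambda x.t)&=(|f(\one)|,f,\one,\one),\quad\text{where }f(a)=W_{\rho[x:=a]}(t)\\
W_\rho(ts)&=2|\hat t||\hat s|\cdot\hat t^{\,0}(\hat s)\\
W_\rho(\langle t,s\rangle)&=(|\hat t||\hat s|,\one^0,\hat t,\hat s)\\
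W_\rho(\pi_i t)&=2|\hat t|\cdot\hat t^{\,i}\\
W_\rho(\inj_1 t)&=(|\hat t|,\one^0,\hat t,\one),\qquad W_\rho(\inj_2 t)=(|\hat t|,\one^0,\one,\hat t)\\
W_\rho(\sC_{x_1,x_2}(t,t_1,t_2))&=|\hat t|\cdot\big(W_{\rho[x_1:=\hat t^{\,1}]}(t_1)+W_{\rho[x_2:=\hat t^{\,2}]}(t_2)+\one\big)\\
W_\rho(\sE(t))&=2|\hat t|\cdot\one\\
W_\rho(\sB_{\vec x}(\vec t\,)\IN s)&=\big(2\textstyle\prod_i|\hat t_i|\big)\cdot W_{\rho[x_1:=\hat t_1,\dots,x_l:=\hat t_l]}(s)\\
W_\rho(\sL_{\vec x;z}(\vec t\,)\IN s)&=\big(2\textstyle\prod_i|\hat t_i|\big)\cdot\one .
\end{align*}
Empty products are $1$. The \emph{norm} $\|t\|$ is the weight of $W_\rho(t)$ when $\rho$ is constantly $\one$.
\end{definition}

All the operations used are continuous. So $W_\rho(t)$ is continuous, and in particular monotone, in $\rho$, and the clause for $\lambda$ makes sense. Induction on $t$ gives $W_\rho(t[x:=s])=W_{\rho[x:=\hat s]}(t)$. Note that $W$ ignores types, credits and the bodies of $\sL$-boxes.

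\begin{lemma}\label{root}
If $r\mapsto c$, then $W_\rho(r)\succ W_\rho(c)$ for every $\rho$.
\end{lemma}
\begin{proof}
For (1), (2) and (5), the value of the redex is $m\cdot W_\rho(c)$ with $m\geq2$. For (3) it has the form $m\cdot(W_\rho(c)+a+\one)$. These cases are immediate.

For (4) and (8), let $T$ be the product of the weights of the premises $\vec t,\vec t'$, and $U$ that of the premises $\vec u$. The value $b'$ of the inner box has weight at least $2U$. The redex has a value $2T|b'|\cdot a$ and the contractum a value $2TU\cdot a'$, so by \eqref{double} it suffices that $a\geq a'$. If the contractum is an $\sL$-box, then $a'=\one$. Otherwise both boxes of the redex are $\sB$-boxes, and $b'=2U\cdot b$, where $b$ is the value of the inner body. By the substitution property, $a$ and $a'$ are the values of the outer body at $x:=b'$ and $x:=b$. As $b'\geq b$, we get $a\geq a'$.

For (6) and (7), read off from Definition~\ref{norm} that, for a fixed frame $\mathcal E$ and fixed values of its free variables,
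$$W_\rho(\mathcal E[u])=|\hat u|\cdot F(\hat u),$$
where $F:D\rightarrow D$ is monotone and all its values have weight at least $2$. This holds for every premise position of a box. Case (7) follows, since the redex has weight at least $4|\hat t|$ and the contractum has value $2|\hat t|\cdot\one$.

In case (6), let $a_i=W_{\rho[x_i:=\hat t^{\,i}]}(t_i)$ and $d=F(|\hat t|\cdot(a_1+a_2+\one))$. Then $d\geq F(a_i)$. Since $x_1,x_2$ are not free in $\mathcal E$, the redex and the contractum have the values
$$|\hat t|(|a_1|+|a_2|+1)\cdot d\qquad\text{and}\qquad|\hat t|\cdot\big(|a_1|\cdot F(a_1)+|a_2|\cdot F(a_2)+\one\big).$$
The first dominates the second in the last three components. With $m=(|a_1|+|a_2|)|d|$, the first has weight $|\hat t|(m+|d|)$ and the second has weight at most $|\hat t|(m+1)$. We conclude by $|d|\geq2$.
\end{proof}

\begin{lemma}\label{step}
Let $t>t'$. If the step is outer, then $\|t\|\geq\|t'\|+1$. If it is inner, then $\|t\|=\|t'\|$.
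\end{lemma}
\begin{proof}
Inner steps and trimming affect only bodies of $\sL$-boxes, so they do not change $W$. For an outer step we prove $W_\rho(K[r])\succ W_\rho(K[c])$ for all $\rho$, by induction on $K$. The base case is Lemma~\ref{root}. Every clause of Definition~\ref{norm} is monotone in the values of the immediate subterms. Moreover, its weight is formed by sums and products of numbers $\geq1$, and each immediate subterm, except the body of an $\sL$-box, contributes its weight under some assignment as one of these numbers. Hence $\succ$ is preserved.
\end{proof}

\subsection{Normalization for safe signatures}

We have to show that norms are finite. An \emph{ideal} is a non-empty, downward closed subset of $D$ which is closed under $+$ and contains only elements of finite weight. An ideal contains $\one$. It is closed under $\sqcup$, because $a\sqcup b\leq a+b$, and under $a\mapsto n\cdot a=a+\dots+a$ for finite $n$.

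Ideals form a complete lattice under inclusion, in which non-empty meets are intersections. The greatest ideal is $D_{\mathrm{fin}}=\{a:|a|<\infty\}$ and the least is $Z=\{n\cdot\one:n<\infty\}$. If $X$ and $Y$ are ideals, so are
\begin{align*}
X\Rightarrow Y&=\{a\in D_{\mathrm{fin}}:a^0(b)\in Y\text{ for all }b\in X\},\\
X\otimes Y&=\{a\in D_{\mathrm{fin}}:a^1\in X,\ a^2\in Y\}.
\end{align*}
The operation $\Rightarrow$ is antitone in $X$. In all other arguments these operations are monotone.

\begin{lemma}\label{ideals}
Let $\Sigma$ be safe, and let $\mathcal G\subseteq\mathcal F$ be finite and closed under subformulas. There are ideals $I(A)$, for $A\in\mathcal G$, such that
\begin{gather*}
I(p)=I(\bot)=D_{\mathrm{fin}},\qquad I(A\rightarrow B)=I(A)\Rightarrow I(B),\\
I(A\wedge B)=I(A\vee B)=I(A)\otimes I(B),\qquad
I(\Box A)=\begin{cases}I(A)&\text{if }\Box A\in\mathcal B,\\ Z&\text{otherwise.}\end{cases}
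\end{gather*}
\end{lemma}
\begin{proof}
In the graph on $\mathcal G$, delete the edges leaving boxed formulas outside $\mathcal B$. The equation for a formula now mentions only its successors. By safety, no negative cycle remains. We solve the equations one strongly connected component at a time, treating a component after all the others that it reaches.

Fix a formula $A_0$ in the component $S$. For $A\in S$, any two paths from $A_0$ to $A$ have the same parity of negative edges, since the same return path closes both. Call $A$ even or odd accordingly. Inside $S$, positive edges preserve parity and negative edges reverse it. Order the $S$-indexed families of ideals by $\subseteq$ at even formulas and by $\supseteq$ at odd ones. This is a complete lattice, and the right-hand sides of the equations define a monotone map on it. That map has a fixed point by the Knaster-Tarski theorem.
\end{proof}

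\begin{lemma}\label{finite}
If $\Sigma$ is safe, then $\|t\|<\infty$ for every $\NL$-deduction $t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{ideals} to the subformulas of the formulas of $t$. We show by induction on a subterm $u:A$ of $t$ that $W_\rho(u)\in I(A)$ whenever $\rho(x)\in I(B)$ for each free variable $x:B$ of $u$.

Variables are immediate. For an abstraction of type $A\rightarrow B$, the function $f$ maps $I(A)$ into $I(B)$ by the induction hypothesis, and $|f(\one)|$ is finite because $\one\in I(A)$. Applications, pairs, projections and injections follow from the definitions of $\Rightarrow$ and $\otimes$, as ideals contain $\one$ and are closed under finite multiples. For $\sC$, the two components of the value of the major premise lie in the ideals of the disjuncts. So the induction hypothesis applies to both branches, and we use closure under $+$. The value of an $\sE$-term or an $\sL$-box lies in $Z$, hence in every ideal.

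For a $\sB$-box, note that $I(\Box A_i)\subseteq I(A_i)$ whether or not $\Box A_i\in\mathcal B$. So the induction hypothesis applies to the body and gives a value in $I(B)$. This ideal equals $I(\Box B)$, since $\Box B\in\mathcal B$.

Finally, take $\rho$ constantly $\one$.
\end{proof}

\begin{proposition}\label{sn}
Let $\Sigma$ be safe and let $t$ be an $\NL$-deduction. Every reduction sequence from $t$ is finite and has fewer than $\|t\|$ outer steps. In particular, if $t$ has no $\sL$-box, its length is less than $\|t\|$.
\end{proposition}
\begin{proof}
The bound on outer steps follows from Lemmas~\ref{step} and~\ref{finite}. We prove termination by induction on $\mu(t)$. Suppose that $t$ has an infinite reduction sequence. From some term $t'$ on, all its steps are inner. The part of depth $0$ then stays fixed, and each step takes place in one of the finitely many outermost bodies of $\sL$-boxes of $t'$. One of these bodies, say $s$, therefore has an infinite reduction sequence. But $\mu(s)<\mu(t')\leq\mu(t)$ by Lemma~\ref{mu}, contrary to the induction hypothesis.
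\end{proof}

\subsection{Unsafe signatures}

The converse adapts Mendler's argument for recursive types \cite{mendler} to our connectives.

\begin{proposition}\label{unsafe}
If $\Sigma$ is not safe, some $\NL$-deduction without $\sL$-boxes has an infinite reduction sequence.
\end{proposition}
\begin{proof}
Write $t\rightsquigarrow t'$ if $t$ reduces in at least one step to a term with subterm $t'$. This relation is transitive, and it suffices to find $t\rightsquigarrow t$.

Fix an atom $p$. A \emph{test at $A$} is a pair of terms $k:A\rightarrow p$ and $u:A$. Given an edge from $A$ to $A'$ and a test $(k,u)$ at $A'$, the table defines a test $(k',u')$ at $A$. Each $c$ or $d$ is a free variable of the required type, bound variables are fresh, and the other sides of $\wedge$ and $\vee$ are symmetric.
$$\begin{array}{l|l|l}
A&k'&u'\\\hline
A'\rightarrow Y&\lambda v.d(vu)&\lambda x.d(kx)\\
Y\rightarrow A'&\lambda v.k(vc)&\lambda y.u\\
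A'\wedge Y&\lambda v.k(\pi_1v)&\langle u,c\rangle\\
A'\vee Y&\lambda v.\sC_{x,y}(v,kx,c)&\inj_1u\\
\Box A'\in\mathcal B&\lambda v.d(\sB_x(v)\IN d(kx))&\sB()\IN u
\end{array}$$
In the last row both boxes have conclusion $\Box A'$, so they are allowed. In every row $k'u'\rightsquigarrow ku$, by conversions (1)--(4). For a positive edge, $k'$ is built from $k$ and $u'$ from $u$. For the negative edge, $k'$ is built from $u$ and $u'$ from $k$.

By assumption there is a negative cycle whose boxed formulas all lie in $\mathcal B$. Let $A$ be a formula on it, and compose the constructions around the cycle. The roles are exchanged an odd number of times. So we obtain contexts $K$ and $U$, to be filled without capturing variables, such that $K[u]\,U[k]\rightsquigarrow ku$ for all tests $(k,u)$ at $A$. Put $\delta=\lambda x.K[x]\,x$ and $\omega=U[\delta]$. Then
$$\delta\omega>K[\omega]\,\omega=K[\omega]\,U[\delta]\rightsquigarrow\delta\omega,$$
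as required.
\end{proof}

Propositions~\ref{sn} and~\ref{unsafe} together give our main result.

\begin{theorem}[Normalization criterion]\label{main}
All $\NL$-deductions, with arbitrary credits, are strongly normalizing for $>$ if and only if $\Sigma$ is safe.
\end{theorem}

\section{Analyticity and corollaries}\label{sec3}

\subsection{Subformula property}

A deduction of $A$ from $\Gamma$ is \emph{analytic} if each of its formulas is a subformula of $A$ or of a member of $\Gamma$. A \emph{spine} is a term of the form $x$, $es$ or $\pi_ie$, where $e$ is a spine. Every spine has a free head variable.

\begin{lemma}\label{spine}
If $\mathcal E[t]$ is normal, then $t$ is a spine.
\end{lemma}
\begin{proof}
By induction on $t$. It does not begin with $\sC$ or $\sE$, by conversions (6) and (7). If it were an abstraction, a pair, an injection or a box, its type would force the frame to be of the matching kind, and one of (1)--(4), (8) would apply. So $t$ is a variable, an application or a projection. In the last two cases we use the induction hypothesis.
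\end{proof}

\begin{theorem}[Subformula property]\label{subformula}
Every normal $\NL$-deduction is analytic. Hence, if $\Sigma$ is safe, every maximal reduction sequence ends in an analytic deduction.
\end{theorem}
\begin{proof}
We argue as in \cite{prawitz}, by induction on a normal term $t:A$ in context $\Gamma$. The type of a spine is a subformula of the type of its head variable, hence of a member of $\Gamma$.

Variables are immediate. For abstractions, pairs and injections, the types of the immediate subterms and of the bound variable are subformulas of $A$, and the induction hypothesis applies.

If $t$ ends with an elimination, its major premise is a spine by Lemma~\ref{spine}. The type of that premise is thus a subformula of a member of $\Gamma$. So are the type of the argument of an application and the types of the variables bound by $\sC$, while the branches of $\sC$ have type $A$. The induction hypothesis again gives the claim.

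If $t$ is a box and $A=\Box B$, its premises are spines. So each $\Box A_i$ is a subformula of a member of $\Gamma$. The body proves $B$ from $\Gamma,A_1,\dots,A_l$ and possibly $\Box B$. All of these are among the permitted subformulas, and we apply the induction hypothesis to the premises and the body.
\end{proof}

\begin{corollary}
Let $\Sigma$ be safe. A sequent of finite formulas is derivable in $\NL$ if and only if it is derivable in $\iSL$. Derivability in $\NL$ is decidable, when formulas of $\mathcal F$ are given as finite graphs.
\end{corollary}
\begin{proof}
An analytic deduction of a sequent of finite formulas is an $\mathsf{NL}_{\Sigma_0}$-deduction, so Proposition~\ref{isl} gives the first claim. For the second, equality of trees given by finite graphs is decidable, and there are finitely many sequents over the subformulas of a given one, with sets as contexts. We may replace $\Box$-intro by the L\"ob rule and assume that its premises are distinct. This leaves finitely many rule instances, under which we compute the closure.
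\end{proof}

\subsection{Further properties}

\begin{corollary}
Let $\Sigma$ be safe. Then $\NL$ is consistent. If it proves $A\vee B$, it proves $A$ or $B$. If it proves $\Box A$, it proves $A$.
\end{corollary}
\begin{proof}
No spine is closed. By Lemma~\ref{spine}, a closed normal term is therefore an abstraction, a pair, an injection or a box without premises. With Theorem~\ref{main} this gives the first two claims. A closed normal term of type $\Box A$ is $\sB()\IN s$ or $\sL_{;z}()\IN s$. Then $s$, respectively $s[z:=\sL_{;z}()\IN s]$, proves $A$.
\end{proof}

Since the norm ignores types, it also handles propositional quantifiers. Let $\IEL_2$ extend $\IEL$ by formulas $\forall p.A$ and the usual terms $\Lambda p.t$ and $tA$. Formulas are finite and there is no L\"ob rule. Add the conversion $(\Lambda p.t)A\mapsto t[p:=A]$, and count $[\,]A$ as a frame in (6) and (7).

\begin{proposition}\label{second}
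$\IEL_2$ is strongly normalizing.
\end{proposition}
\begin{proof}
Put $W_\rho(\Lambda p.t)=\hat t$ and $W_\rho(tA)=2|\hat t|\cdot\hat t$. The new conversion decreases the value by \eqref{double}, and the new frame has $F(a)=2\cdot a$. So Lemmas~\ref{root} and~\ref{step} still hold.

For finiteness we use ideals as Girard's candidates \cite{girard}. Given a map $\xi$ from atoms to ideals, define $I_\xi$ by recursion, using the equations of Lemma~\ref{ideals} with
$$I_\xi(p)=\xi(p),\qquad I_\xi(\Box A)=I_\xi(A),\qquad I_\xi(\forall p.A)=\bigcap_{X\text{ ideal}}I_{\xi[p:=X]}(A).$$
Run the induction of Lemma~\ref{finite} for all $\xi$ at once. The case $\Lambda p.t$ holds because $p$ is not free in the hypotheses. The case of instantiation holds because $I_\xi(A[p:=B])=I_{\xi[p:=I_\xi(B)]}(A)$. Thus norms are finite, and all steps are outer.
\end{proof}

\subsection{Proof-theoretic semantics}

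Trimming replaces one proof of a formula by another. We now determine how much of the meaning of a deduction can survive normalization.

We use the following facts from \cite{bmss} about the \emph{topos of trees}. Its objects are sequences of sets and maps $X_0\leftarrow X_1\leftarrow\cdots$, and its arrows are the natural families $(f_j)_{j\geq0}$. We call $j$ the \emph{stage}. The category is bi-Cartesian closed, and stage $j$ of a product, coproduct or exponential depends only on stages $\leq j$ of its arguments. The functor $\later$, with $(\later X)_0=\{*\}$ and $(\later X)_{j+1}=X_j$, preserves finite products. Restriction gives a natural arrow $\nxt:X\rightarrow\later X$. There are arrows $\fix:X^{\later X}\rightarrow X$ satisfying $\fix f=f(\nxt(\fix f))$.

Interpret atoms by arbitrary objects, and $\Box$ by $\later$. This defines $\den A$ for every guarded formula $A$, by recursion on the stage and, within a stage, on the size of the finite part of $A$ outside the scope of any $\Box$. The rules of $\mathsf{NJ}$ are interpreted as usual, and
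$$\den{\sB_{\vec x}(\vec t\,)\IN s}=\later\den s\circ\langle\nxt,\den{t_1},\dots,\den{t_l}\rangle,$$
where $\nxt$ acts on the context. The box $\sL_{\vec x;z}(\vec t\,)\IN s$ is interpreted in the same way with $\fix(\lambda z.s)$ in place of $s$. Credits are ignored.

\begin{lemma}\label{sound}
If $r\mapsto c$ and all formulas of $r$ are guarded, then $\den r=\den c$.
\end{lemma}
\begin{proof}
Conversions (1)--(3) hold in every bi-Cartesian closed category. Filling a frame is a substitution, so (6) and (7) follow from the universal properties of coproducts and the initial object. For (4) and (5), stage $0$ is trivial. At stage $j+1$, a box evaluates its body at stage $j$, on the restricted context and the values of its premises. Both equations follow at once.

For (8), the term $\sL_{;z}()\IN s$ denotes $\nxt(\fix(\lambda z.s))$. So $s^*$ denotes $\fix(\lambda z.s)$, by the fixed point equation. The same equation shows that a vacuous diagonal variable has no effect. Thus (8) reduces to (4).
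\end{proof}

\begin{theorem}[Soundness up to any stage]\label{approx}
Let $t$ be an $\NL$-deduction whose formulas are guarded and whose credits are all at least $k$. If $t\gg t'$, then $\den t_j=\den{t'}_j$ for all $j\leq k$. Hence, for safe $\Sigma$ and any $k$, every deduction with guarded formulas agrees up to stage $k$ with an analytic deduction of the same sequent.
\end{theorem}
\begin{proof}
We claim that in every reduct of $t$, each box satisfies
$$\text{credit}+\text{depth}\geq k.$$
This holds in $t$, and conversions preserve it by Lemma~\ref{residual}. Suppose that trimming compares a box $N$ of depth $d$ with an enclosing $\sL$-box of credit $n$ and depth $d'<d$. Then $n+d'\geq k$. If $n>0$, we get $(n-1)+d\geq k$, so the claim is preserved. If $n=0$, the box $N$ is removed, and $d\geq k+1$.

So trimming only replaces subterms of depth at least $k+1$. Stage $j$ of the interpretation of a term depends only on stages $\leq j$ of its immediate subterms, and only on stages $<j$ of the body of an $\sL$-box. A subterm of depth at least $k+1$ therefore has no influence on stages $\leq k$. Together with Lemma~\ref{sound}, this proves the first assertion. For the second, give all boxes credit $k$ and apply Theorem~\ref{subformula}.
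\end{proof}

The restriction to finitely many stages cannot be removed by any other choice of conversions.

\begin{theorem}\label{noexact}
There are an $\mathsf{NL}_{\Sigma_0}$-deduction $t$ and an interpretation of the atoms such that $\den t\neq\den u$ for every analytic deduction $u$ of the same sequent.
\end{theorem}
\begin{proof}
Consider the sequent
$$a:q,\quad g:q\rightarrow q,\quad h:q\rightarrow\Box p\rightarrow p\quad\vdash\quad p.$$
With $z:\Box(q\rightarrow p)$, put
$$s=\lambda x.\,h\,x\,(\sB_f(z)\IN f(gx)),\qquad t=(s[z:=\sL_{;z}()\IN s])\,a .$$
Interpret $q$ as the constant object $\mathbb N$, and $p$ as the object of streams, whose stage $j$ is $\mathbb N^{j+1}$ and whose restrictions drop the last entry. Let $a$ be $0$, let $h$ prefix a number to a stream, and let $g$ be a function $\gamma:\mathbb N\rightarrow\mathbb N$. By the fixed point equation, $t$ yields the stream $(0,\gamma(0),\gamma^2(0),\dots)$.

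Suppose that $u$ is analytic and $\den u=\den t$. The only boxed subformula of the sequent is $\Box p$, so every box of $u$ has this conclusion. Eliminate the $\sL$-boxes as in Proposition~\ref{isl}, using one new variable $\varphi:(\Box p\rightarrow p)\rightarrow p$. Normalize the resulting $\IEL$-deduction to a term $u'$. No trimming takes place, so by Lemma~\ref{sound} the term $u'$ denotes $\den u$ when $\varphi$ is interpreted by $\fix$.

By Theorem~\ref{subformula}, no formula of $u'$ contains $\wedge$, $\vee$ or $\bot$. Consider such normal terms without $\sL$-boxes, in a context consisting of $a,g,h,\varphi$, variables $y:p$ and variables $v:\Box p$. The only spines of boxed type are the variables $v$. By Lemma~\ref{spine} and induction, the terms of types $q$, $p$, $\Box p\rightarrow p$ and $\Box p$ have, respectively, the forms
\begin{align*}
Q&::=a\mid gQ,& P&::=y\mid h\,Q\,V\mid\varphi F,\\
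F&::=hQ\mid\lambda v.P,& V&::=v\mid\sB_{\vec y}(\vec v)\IN P .
\end{align*}
Hence, for some $m$, the variable $g$ occurs in $u'$ only within subterms $g^na$ with $n\leq m$. So $u'$ yields the same stream for $\gamma(i)=i+1$ and for $\gamma(i)=\min(i+1,m)$. The term $t$ does not, which is a contradiction.
\end{proof}

In particular, the conversions of Definition~\ref{conv} without trimming are not even weakly normalizing. A normal form of this $t$ would be analytic and, by Lemma~\ref{sound}, would have the same interpretation.

\section*{Conclusion and related works}

We have extended the normalization and subformula theorems of \cite{source} to the calculi $\NL$, and shown that safety is exactly the condition for strong normalization. For guarded formulas, analytic deductions approximate every deduction up to any finite stage, but cannot always match it.

The closest work is Perini Brogi's. The paper \cite{ceur} treats normalization for belief and knowledge by CPS translations. The thesis \cite{thesis} gives natural deduction calculi for belief, knowledge and $\iSL$, with strong normalization results aimed at subformula principles and categorical semantics. We have not compared its rewritings for the L\"ob rule with ours in detail, and we claim no priority for a strongly normalizing calculus for $\iSL$ as such. What we believe to be new is the criterion for self-referential formulas, together with Theorems~\ref{approx} and~\ref{noexact}. Cut-free sequent calculi for $\iSL$ are given in \cite{giessen,shillito}, and our L\"ob rule is the natural deduction form of their modal rule. For natural deduction for G\"odel-L\"ob logics without $A\rightarrow\Box A$, see \cite{bellin,kavvos}. Second-order permutative conversions without modalities are treated in \cite{tatsuta}.

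The use of the diagonal formula to close a branch at a repetition goes back to proof search for provability logic \cite{sambin}. It also underlies Shamkanov's translation of non-wellfounded proofs into finite ones \cite{shamkanov}. Trimming makes this idea part of a reduction relation which needs no strategy. Theorem~\ref{main} is a modal counterpart of Mendler's positivity criterion for recursive types \cite{mendler}, to which the idea of Lemma~\ref{ideals} is also due. The difference is that negative cycles are now allowed, provided that they pass through a formula reserved for the L\"ob rule. Abel and Vezzosi \cite{abel} prove strong normalization for guarded recursive types when reduction is limited to a given depth. Our reduction removes detours at every depth, at the semantic price which Theorem~\ref{noexact} shows to be unavoidable.

Two limitations remain. Normal forms are not unique, already in $\IEL$, where $\sB_{x,y}(\sE(a),\sE(b))\IN s$ reduces to both $\sE(a)$ and $\sE(b)$. Also, reduction with $\sL$-boxes is not stable under substitution, since a substitution can create something to trim. We do not know whether $\mathsf{NL}_{\Sigma_0}$ has a strongly normalizing reduction with analytic normal forms which extends that of $\IEL$ and is closed under both contexts and substitution.

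\begin{thebibliography}{99}

\bibitem{abel}
A.~Abel and A.~Vezzosi.
A formalized proof of strong normalization for guarded recursive types.
In \emph{APLAS 2014}, LNCS 8858, pages 140--158. Springer, 2014.

\bibitem{artemov}
S.~Artemov and T.~Protopopescu.
Intuitionistic epistemic logic.
\emph{The Review of Symbolic Logic}, 9(2):266--298, 2016.

\bibitem{bellin}
G.~Bellin.
A system of natural deduction for GL.
\emph{Theoria}, 51(2):89--114, 1985.

\bibitem{berger}
U.~Berger.
Continuous semantics for strong normalization.
In \emph{CiE 2005}, LNCS 3526, pages 23--34. Springer, 2005.

\bibitem{bmss}
L.~Birkedal, R.~E. M{\o}gelberg, J.~Schwinghammer, and K.~St{\o}vring.
First steps in synthetic guarded domain theory: step-indexing in the topos of trees.
\emph{Logical Methods in Computer Science}, 8(4), 2012.

\bibitem{coquand}
T.~Coquand and A.~Spiwack.
A proof of strong normalisation using domain theory.
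\emph{Logical Methods in Computer Science}, 3(4), 2007.

\bibitem{gandy}
R.~O. Gandy.
Proofs of strong normalization.
In \emph{To H.~B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism}, pages 457--477. Academic Press, 1980.

\bibitem{giessen}
I.~van der Giessen and R.~Iemhoff.
Proof theory for intuitionistic strong L\"ob logic.
arXiv:2011.10383, 2020.

\bibitem{girard}
J.-Y. Girard, Y.~Lafont, and P.~Taylor.
\emph{Proofs and Types}.
Cambridge University Press, 1989.

\bibitem{kavvos}
G.~A. Kavvos.
Dual-context calculi for modal logic.
\emph{Logical Methods in Computer Science}, 16(3):10:1--10:66, 2020.

\bibitem{mendler}
N.~P. Mendler.
Inductive types and type constraints in the second-order lambda calculus.
\emph{Annals of Pure and Applied Logic}, 51:159--172, 1991.

\bibitem{nakano}
H.~Nakano.
A modality for recursion.
In \emph{LICS 2000}, pages 255--266. IEEE, 2000.

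\bibitem{source}
C.~Perini Brogi.
An analytic calculus for intuitionistic belief.
arXiv:2103.01734, 2021.

\bibitem{chl}
C.~Perini Brogi.
Curry-Howard-Lambek correspondence for intuitionistic belief.
\emph{Studia Logica}, 2021. doi:10.1007/s11225-021-09952-3.

\bibitem{thesis}
C.~Perini Brogi.
\emph{Investigations of Proof Theory and Automated Reasoning for Non-classical Logics}.
PhD thesis, University of Genoa, 2022.

\bibitem{ceur}
C.~Perini Brogi.
From applicative programming to verification-based knowledge: a Curry-Howard-Lambek reading.
\emph{CEUR Workshop Proceedings}, volume 4142, paper 16.

\bibitem{vandepol}
J.~van de Pol and H.~Schwichtenberg.
Strict functionals for termination proofs.
In \emph{TLCA 1995}, LNCS 902, pages 350--364. Springer, 1995.

\bibitem{prawitz}
D.~Prawitz.
Ideas and results in proof theory.
In \emph{Proceedings of the Second Scandinavian Logic Symposium}, pages 235--307. North-Holland, 1971.

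\bibitem{sambin}
G.~Sambin and S.~Valentini.
The modal logic of provability. The sequential approach.
\emph{Journal of Philosophical Logic}, 11:311--342, 1982.

\bibitem{scott}
D.~Scott.
Continuous lattices.
In \emph{Toposes, Algebraic Geometry and Logic}, Lecture Notes in Mathematics 274, pages 97--136. Springer, 1972.

\bibitem{shamkanov}
D.~S. Shamkanov.
Circular proofs for the G\"odel-L\"ob provability logic.
\emph{Mathematical Notes}, 96:575--585, 2014.

\bibitem{shillito}
I.~Shillito, I.~van der Giessen, R.~Gor\'e, and R.~Iemhoff.
A new calculus for intuitionistic strong L\"ob logic: strong termination and cut-elimination, formalised.
In \emph{TABLEAUX 2023}. arXiv:2309.00486.

\bibitem{smyth}
M.~B. Smyth and G.~D. Plotkin.
The category-theoretic solution of recursive domain equations.
\emph{SIAM Journal on Computing}, 11(4):761--783, 1982.

\bibitem{tatsuta}
M.~Tatsuta.
Second order permutative conversions with Prawitz's strong validity.
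\emph{Progress in Informatics}, 2:41--56, 2005.

\bibitem{devrijer}
R.~de Vrijer.
Exactly estimating functionals and strong normalization.
\emph{Indagationes Mathematicae}, 49:479--493, 1987.

\end{thebibliography}

\end{document}
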